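# Misspecified latent-state models for precision medicine

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to estimate a treatment regime from irregularly timed clinic visits is to fit a continuous-time latent-state model, compute each patient's information state, and analyze these states as data from a Markov decision process. The last step does not reuse the fitted dynamics, so one may hope that it tolerates errors in the latent-state model. We determine exactly when the information state of a misspecified model is Markov. We assume that the true model has finitely many latent states, treatment is unconfounded with positive probabilities, and measurement densities are positive and continuous. The gaps between visits are i.i.d. with a density that is positive on an interval. If the working model has irreducible generators and pairwise distinct likelihood ratios, its information state is Markov in exactly two cases. Either the measurements are Markov by themselves, or the working model is correct up to multiplying all of its measurement densities by one common function. For bounded measurements and a generic working model, correct or not, we also show that overlap is automatic: the ratio of the state distributions under a target regime and under standard care has moments of every order, bounded uniformly over regimes and visits. For finite-valued measurements and visits on a grid, both conclusions reverse for generic working models.

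## 1 Introduction

A treatment regime recommends a treatment at each clinic visit on the basis of the patient's accumulated record (Murphy, 2003). When care continues indefinitely, most estimators of an optimal regime rest on a Markov decision process (MDP) model (Ertefaie and Strawderman, 2018; Luckett et al., 2020; Liao et al., 2022). They need two properties of the state. It must be Markov, and its distribution under standard care must overlap with its distribution under the regime being evaluated (Munos and Szepesvári, 2008; Kallus and Uehara, 2022).

Xu et al. (2020) construct such a state for patients whose visits are irregularly spaced. They fit a continuous-time hidden Markov model, pair the filtered distribution of the latent health state with the current measurement, and apply MDP estimating equations to the resulting *information state*. This state is Markov when the latent-state model is correct. In that case, however, one could also solve the fitted model directly. The appeal of the MDP step is that it uses the model only to summarize the history, and one of their simulation experiments suggests some robustness to misspecification. We therefore ask: for which true models is the information state of a given working model Markov?

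We answer this question for true models with any finite number of latent states, under the conditions of Sections 2 and 3.1. With continuously distributed gaps, the state is Markov only if no latent state is needed, or if the working model is correct up to a common tilt of its measurement densities. No other error in the transition rates, the likelihood ratios or the number of states is tolerated. Continuously distributed gaps also bring a benefit. For bounded measurements and generic working models, they give overlap uniformly in the horizon. On a time grid with finite-valued measurements, a generic information state instead encodes the entire history. It is then Markov under every true model, and overlap deteriorates exponentially.

Earlier work bounds the error of a misspecified filter (Chigansky and van Handel, 2007; González et al., 2026), bounds the loss from a nearly sufficient summary (Subramanian et al., 2022), or tests the Markov property (Shi et al., 2020). Spreij (2001) studies when the output of a finite hidden Markov chain is itself Markov, which corresponds to the first of our two cases. To our knowledge, the misspecified filters that remain sufficient have not been characterized. Our proof draws on Brockett's (1981) idea that a map between filters induces a map between their Lie algebras; see also Hazewinkel and Marcus (1981).

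Overlap is usually assumed. In partially observed models, off-policy evaluation can be strictly harder than in an MDP (Hu and Wager, 2023), and recent guarantees rely on coverage assumptions tailored to belief states (Zhang and Jiang, 2024; Zhu and Lu, 2026). Random switching times are known to produce absolutely continuous invariant laws under rank conditions (Bakhtin and Hurth, 2012; Czapla et al., 2020). We use the same accessibility argument, which goes back to Sussmann and Jurdjevic (1972). Our conclusion is different, as it controls the ratio of two such laws.

Section 2 introduces the true and working models. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the appendices.

## 2 Setup and preliminary results

Visits occur at times $T^1<T^2<\cdots$, with gaps $\tau^j=T^{j+1}-T^j$. At visit $j$ a measurement $X^j\in\mathcal X$ is recorded. A treatment $A^j\in\{1,\dots,L\}$, $L\ge2$, is then assigned until the next visit. The space $\mathcal X$ is either a finite set with counting measure or a closed, possibly unbounded, rectangle in $\mathbb R^p$ with Lebesgue measure. The baseline information $H^1$ includes $X^1$, and $H^{j+1}=(H^j,A^j,\tau^j,X^{j+1})$. We assume the following throughout.

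- **(A1)** The true latent process is a Markov chain on $K^*<\infty$ states, with generator $Q^*(a)$ while treatment $a$ is in force. Given the past and latent state $k$ at time $T^{j+1}$, the measurement $X^{j+1}$ has a positive continuous density $f_k^*(\cdot\mid X^j,A^j)$, which is also continuous in $X^j$.
- **(A2)** Given $H^j$, the treatment $A^j$ is independent of the latent past. Under standard care it takes each value with probability at least $\epsilon>0$. Each gap is independent of everything that precedes it, and the gaps have a common law.
- **(A3)** The working model has $K\ge2$ states, irreducible generators $Q(a)$, and positive continuous measurement densities $f_k(x'\mid x)$.

There is no relation between $K$ and $K^*$, and the true generators may be reducible. The truth may therefore include phase-type sojourn times or finitely many unobserved patient subtypes. The working model is fixed; it may be viewed as the limit of a fitted model.

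Distributions on latent states are row vectors. Write $\Delta$ for the probability simplex in $\mathbb R^K$, $\mathbf 1$ for a column of ones, $[v]=v/(v\mathbf 1)$, and $\sigma_a$ for the stationary distribution of $Q(a)$. Let
$$D(x,x')=\operatorname{diag}\{f_k(x'\mid x)\},\qquad D^*(a,x,x')=\operatorname{diag}\{f_k^*(x'\mid x,a)\}.$$
The working belief and the information state are
$$B^{j+1}=\big[B^je^{\tau^jQ(A^j)}D(X^j,X^{j+1})\big],\qquad S^j=(B^j,X^j).$$
The initial belief $B^1\in\Delta$ is any measurable function of $H^1$. Since $H^1$ may contain earlier records, this covers a filter that has run long enough to forget its initial value, including one run from the infinite past. The true posterior $B^{*j}$ obeys the same recursion with starred matrices.

We call the information state *Markov* if there is a kernel $\kappa$ such that, for every $j$,
$$P(S^{j+1}\in\cdot\mid H^j,A^j)=\kappa(\cdot\mid S^j,A^j)\quad\text{almost surely.}\tag{1}$$
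This is the property from which the Bellman estimating equations are derived.

A *word* is a finite, possibly empty, sequence $w$ of steps $(a_i,t_i,x_i)$. With $x_0=x$, put
$$G(x;w)=e^{t_1Q(a_1)}D(x_0,x_1)\cdots e^{t_nQ(a_n)}D(x_{n-1},x_n),$$
and define $G^*(x;w)$ analogously. Irregular visits and informative measurements enter through two conditions.

- **(B1)** The gaps have a density $g$ that is positive on an open interval $I\subset(0,\infty)$.
- **(B2)** The $K(K-1)$ functions $x\mapsto f_k(x\mid x)/f_l(x\mid x)$, $k\ne l$, are pairwise distinct.

Condition (B2) involves only the working model, so the analyst can check it. A word is *admissible* if its gaps lie in $I$. We write $\mathfrak{gl}_K$ for the Lie algebra of real $K\times K$ matrices, $\mathfrak{sl}_K$ for those with trace zero, and $\mathrm{Id}$ for the identity.

**Lemma 2.1.** *Assume (A3) and (B2), and fix $x\in\mathcal X$.*

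1. *The Lie algebra generated by $\mathrm{Id}$ and the matrices $G(x;w)Q(a)G(x;w)^{-1}$, over all $a$ and all admissible $w$, is $\mathfrak{gl}_K$.*
2. *For each $b\in\Delta$ there is an admissible word at which the derivative of $[bG(x;w)]$ with respect to the gaps has rank $K-1$.*

## 3 Theoretical properties

### 3.1 The Markov property under irregular visits

**Theorem 3.1.** *Assume (A1)–(A3) and (B1)–(B2). The information state is Markov if and only if there is a positive continuous function $c(a,x,x')$ for which one of the following holds almost surely for every $j$.*

*(i) Given $(H^j,A^j,\tau^j)$, the measurement $X^{j+1}$ has density $c(A^j,X^j,\cdot)$.*

*(ii) Given $(H^j,A^j,\tau^j)$, the measurement $X^{j+1}$ has density*
$$x'\longmapsto c(A^j,X^j,x')\sum_{k=1}^K\big(B^je^{\tau^jQ(A^j)}\big)_k\,f_k(x'\mid X^j),$$
*and $\int c(a,x,x')f_k(x'\mid x)\,dx'=1$ for all $a,x,k$.*

*Case (ii) requires $K\le K^*$.*

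In case (i), the measurements already form an MDP and the belief is superfluous. In case (ii), the data have the law of a latent-state model with exactly the working number of states, the working generators and the working initial belief. Its measurement densities are $cf_k$, and $B^j$ is its exact posterior.

**Remark 3.1.** The robustness in case (ii) resembles that of logistic regression relative to normal discriminant analysis (Efron, 1975). The likelihood ratios must be right, while the baseline density is free. The theorem shows that, outside case (i), this is the only freedom. It also shows that (1), which is a testable property, implies a nearly complete specification of the latent-state model.

The proof shows that, after unobservable directions are removed, the true posterior must be a fixed linear image of a tensor power $(B^j)^{\otimes N}$. Probabilities can integrate to one only if $N=0$ or $N=1$.

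### 3.2 Overlap under irregular visits

Let $\mu_j$ be the law of $S^j$ under standard care. Let $\mu_j^\pi$ be its law under a regime $\pi$, which may be randomized and history dependent. The importance weight of a complete history typically has a second moment that grows exponentially in $j$. We ask whether the same is true of $W_j^\pi=d\mu_j^\pi/d\mu_j$.

The one-step minorization condition (D1) of Xu et al. (2020) is stated in terms of a transition density. Given $(S^j,A^j,X^{j+1})$, the next belief lies on a curve, so it has no Lebesgue density when $K\ge3$. We use the following conditions instead.

- **(C1)** The space $\mathcal X$ is compact and the gaps have a density.
- **(C2)** For all $a,a'$ and almost all $(x,x')$, the matrices $\mathrm{Id}$, $Q(a)$ and $D(x,x')Q(a')D(x,x')^{-1}$ generate $\mathfrak{gl}_K$.

**Lemma 3.1.** *Condition (C2) holds for Lebesgue-almost every working model when $\mathcal X$ is finite with at least two points. It also holds for almost every parameter of the Gaussian autoregressive model truncated to a bounded rectangle.*

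**Theorem 3.2.** *Assume (A1)–(A3) and (C1)–(C2). For every $1\le r<\infty$,*
$$\sup_\pi\ \sup_{j\ge1}\ \int (W_j^\pi)^r\,d\mu_j<\infty.$$

The working model need not be correct here. The bound depends on $r$, $\epsilon$, the gap law and the two models. When the state is also Markov, the theorem converts Bellman error under standard care into error in the value of any regime.

Let $U^j=\mathcal U(S^j,A^j)$ be a bounded utility and let $V_{\rm dis}(\pi)=\mathbb E^\pi\sum_j\gamma^{j-1}U^j$. For a stationary regime $\pi$, a bounded function $\nu$ and a constant $v$, define
$$e_{\gamma,v}(s)=\sum_a\pi_a(s)\Big\{\mathcal U(s,a)-v+\gamma\int\nu(s')\,\kappa(ds'\mid s,a)\Big\}-\nu(s).$$

**Corollary 3.1.** *Assume the conditions of Theorem 3.2 and (1). For each $q>1$ there is a constant $C_q$, not depending on $\pi$, $\mathcal U$, $\nu$, $v$ or $\gamma\in[0,1)$, such that*
$$|V_{\rm dis}(\pi)-\mathbb E\nu(S^1)|\le C_q\sum_{j\ge1}\gamma^{j-1}\|e_{\gamma,0}\|_{L^q(\mu_j)},$$
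$$\limsup_{n\to\infty}\Big|\frac1n\sum_{j=1}^n\mathbb E^\pi U^j-v\Big|\le C_q\limsup_{n\to\infty}\frac1n\sum_{j=1}^n\|e_{1,v}\|_{L^q(\mu_j)}.$$

### 3.3 Visits on a grid

Both theorems can fail when the gaps are discrete. Here we take $H^1=X^1$, and we count the initial beliefs $B^1(x)$, $x\in\mathcal X$, among the parameters of the working model.

**Theorem 3.3.** *Assume (A1)–(A3). Let $\mathcal X$ be finite with at least two points, and let the gaps take values in a fixed countable subset of $(0,\infty)$. For Lebesgue-almost every working model, distinct histories have distinct information states. For such a model, the information state is Markov under every true model, and every deterministic regime satisfies*
$$\int(W_j^\pi)^2\,d\mu_j\ge(1-\epsilon)^{-(j-1)}.$$

On a grid, then, a wrong filter is Markov because it compresses nothing. With continuously distributed gaps the filter does discard information. That loss gives overlap, and it is harmless to the Markov property only in the cases of Theorem 3.1.

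## 4 Examples

**Gaussian autoregressive measurements.** The working model of Xu et al. (2020) has $f_k(\cdot\mid x)=\mathcal N(\Psi_kx,\Sigma_k)$. Put $\Omega_k=(\mathrm{Id}-\Psi_k)^\top\Sigma_k^{-1}(\mathrm{Id}-\Psi_k)$. Condition (B2) holds whenever the differences $\Omega_k-\Omega_l$, $k\neq l$, are distinct, which is the generic situation. Their misspecified simulation scenario redraws the latent state independently at every visit. Its measurement process is therefore of type (i), the one case in which the working model's accuracy is irrelevant to the Markov property.

**Measurements without autoregression.** Suppose that $f_k(x'\mid x)=f_k(x')$. By the Cauchy–Schwarz inequality, $f_k^2=f_lf_m$ forces $f_k=f_l=f_m$. Hence (B2) says that the densities are distinct and that no four distinct states satisfy $f_kf_n=f_lf_m$. For $K\le3$ it is simply distinctness. If $\mathcal X$ is finite and the matrix $\{f_k(x')\}$ has rank $|\mathcal X|$, case (ii) forces $c=1$.

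**The role of (B2).** Take a working model that is the product of two independent two-state models with informative measurements $Y$ and $Z$. This violates (B2). Suppose the first factor is correct and $Z$ is in fact i.i.d. noise. The information state is Markov, because it contains the true posterior. The next measurement depends on the first factor's belief and not on the second's, so neither (i) nor (ii) holds.

**The role of (C2).** For $K=2$, condition (C2) says that $\sigma_aD(x,x')$ is not proportional to $\sigma_{a'}$, for all $a,a'$ and almost all $(x,x')$. Some such condition is needed. Let $K=L=2$, let the working measurement densities coincide, and let $B^1=\sigma_1\ne\sigma_2$. The event $B^j=\sigma_1$ is certain if treatment 1 is always given, but is exponentially unlikely under standard care.

## 5 Conclusions

Under the conditions of Theorem 3.1, applying MDP methods to information states protects the Markov property against one kind of error, a common factor in the measurement densities, unless the latent state was unnecessary. Under the conditions of Theorem 3.2, overlap follows from treatment positivity and needs no separate assumption. For irregularly timed data, these results point to the transition rates and likelihood ratios as the parts of the model that most need checking.

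Several limitations remain. Theorem 3.1 concerns the exact Markov property, and does not measure the bias that its failure causes for a particular regime. Its proof uses the finiteness of $K^*$. Theorem 3.2 compares distributions at the same visit number, so it does not by itself justify extrapolation beyond the observed follow-up. Its constants are not explicit.

## Appendix I: Proof of Lemma 2.1

We repeatedly use the following fact. The matrices $\xi$ for which the vector field $u\mapsto u\xi$ is tangent to a given submanifold form a Lie algebra. If the submanifold lies in $\mathbb R^K\setminus\{0\}$ and this algebra is $\mathfrak{gl}_K$, then the submanifold has dimension $K$.

*Part 1.* Call the generated algebra $\mathfrak l$. By analyticity in the gaps, it also contains $G(x;w)Q(a)G(x;w)^{-1}$ when the gaps of $w$ are zero. Choose points $y_1,\dots,y_m$ that together distinguish the functions $\rho_{kl}(y)=f_k(y\mid y)/f_l(y\mid y)$, $k\ne l$. Since $\rho_{kl}\ne\rho_{lk}$, these points also distinguish each $\rho_{kl}$ from the constant 1.

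Consider zero-gap words that pass through $y_1,\dots,y_m$ in order and repeat $y_i$ a further $n_i$ times. They give $G=D_0\prod_iD(y_i,y_i)^{n_i}$ for a fixed invertible diagonal matrix $D_0$. Conjugation by $G$ fixes the diagonal of $Q(a)$. It multiplies entry $(k,l)$ by a nonzero constant times $\prod_i\rho_{kl}(y_i)^{n_i}$.

Distinct characters of $\mathbb N^m$ are linearly independent. Hence $\mathfrak l$ contains the matrix unit $E_{kl}$ whenever $k\ne l$ and $Q(a)_{kl}>0$. By irreducibility, brackets along paths give every $E_{kl}$ with $k\ne l$. These generate $\mathfrak{sl}_K$, and $\mathrm{Id}\in\mathfrak l$.

*Part 2.* Among admissible words, choose one at which the derivative of $\alpha bG(x;w)$ with respect to $\alpha>0$ and the gaps has the largest possible rank $d$. By the constant rank theorem, the local image is a $d$-dimensional manifold $\mathcal M$.

Append any admissible word, with matrix $G'$, followed by a step with treatment $a$. The rank cannot increase. Differentiating in the last gap therefore shows that $u\mapsto uG'Q(a)G'^{-1}$ is tangent to $\mathcal M$. The field $u\mapsto u$ is also tangent. Part 1 gives $d=K$, so the normalized map has rank $K-1$. ∎

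## Appendix II: Proof of Theorem 3.1

Under (i) or (ii), the conditional law of $(\tau^j,X^{j+1})$ is a function of $(S^j,A^j)$, and (1) follows. We prove the converse.

We use two standard results on real Lie algebras (Jacobson, 1962).

- **Levi's theorem.** A surjective homomorphism from a finite-dimensional Lie algebra onto a semisimple one has a homomorphic section.
- **The highest weight theorem.** In a finite-dimensional $\mathfrak{sl}_K$-module, a vector spanning a line stable under a split Borel subalgebra has dominant integral weight. It generates an irreducible submodule, which is determined up to isomorphism by that weight. The symmetric power $\mathrm{Sym}^N(\mathbb R^K)$ is irreducible, with $N$ times the highest weight of $\mathbb R^K$.

**Step 1: Equal states give equal predictions.** For a history $H$ ending in measurement $x$, the true density of the next measurement is
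$$p(x'\mid H,a,t)=B^*(H)e^{tQ^*(a)}D^*(a,x,x')\mathbf 1.$$
Discard the null set of baseline values given which (1) does not hold almost surely for every $j$. Call a history *regular* if it is a baseline value followed by an admissible word, and the derivative of its belief with respect to the gaps has rank $K-1$. Admissible extensions of regular histories are regular, since each filter update is a local diffeomorphism.

We claim that regular histories $H,\tilde H$, of any lengths, with the same state $(b,x)$ satisfy
$$p(\cdot\mid H,a,t)=p(\cdot\mid\tilde H,a,t)\qquad\text{for all }a\text{ and }t\in I.\tag{2}$$
Suppose first that (1) holds at both histories for every treatment, and that $b\notin\{\sigma_1,\dots,\sigma_L\}$. Then $t\mapsto be^{tQ(a)}$ is injective, so the next state determines the next gap and measurement. Their laws agree at $H$ and $\tilde H$, and continuity gives (2).

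For fixed baseline value and treatments, these two suppositions hold at almost every regular history. The first holds because all the relevant probabilities and densities are positive. The second holds because the belief is a submersion in the gaps.

Now take any regular pair with the same state. In each history, choose $K-1$ gaps with respect to which the derivative is invertible. By the implicit function theorem, nearby histories with the same baseline value and treatments are continuously parametrized by their final state, their other gaps and their earlier measurements. This parametrization preserves null sets, by Fubini's theorem. Thus (2) holds for almost every nearby pair with a common final state. By continuity it holds for $H,\tilde H$.

Applying (2) to successive common extensions and multiplying gives
$$B^*(H)G^*(x;w)\mathbf 1=B^*(\tilde H)G^*(x;w)\mathbf 1\qquad\text{for all admissible }w.\tag{3}$$

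**Step 2: Removing unobservable directions.** Let $O_x\subseteq\mathbb R^{K^*}$ be the span of the columns $G^*(x;w)\mathbf 1$ over admissible $w$. For $t\in I$,
$$e^{tQ^*(a)}D^*(a,x,x')O_{x'}\subseteq O_x.$$
These matrices are invertible and $x,x'$ are arbitrary. Hence all $O_x$ have the same dimension, and the inclusion is an equality. Differentiating in $t$ shows that $O_x$ is invariant under $Q^*(a)$, and therefore $D^*(a,x,x')O_{x'}=O_x$.

Let $V_x$ be the space of row vectors modulo those that annihilate $O_x$. Then $Q^*(a)$ acts on $V_x$, the matrix $D^*(a,x,x')$ is an isomorphism from $V_x$ to $V_{x'}$, and pairing with $\mathbf 1$ is well defined. From now on, starred objects act on these quotients.

Let $U_x$ be the set of beliefs of regular histories ending in $x$. It is open in the interior of $\Delta$, and it is nonempty by Lemma 2.1. By (3), the formula $\Phi_x\{B(H)\}=B^*(H)$ defines a map $\Phi_x:U_x\to V_x$. It is analytic, as one sees by using gaps as local coordinates. For $b\in U_x$ and $t\in I$,
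$$\Phi_{x'}\big([be^{tQ(a)}D(x,x')]\big)=\big[\Phi_x(b)e^{tQ^*(a)}D^*(a,x,x')\big].\tag{4}$$

**Step 3: A Lie algebra of symmetries.** The set
$$\Gamma_x=\{(\alpha b,\ \beta\Phi_x(b)):b\in U_x,\ \alpha,\beta>0\}\subset\mathbb R^K\times V_x$$
is an embedded manifold of dimension $K+1$. Let $\mathfrak g_x$ be the Lie algebra of pairs $(\xi,\xi^*)$ for which the field $(y,y^*)\mapsto(y\xi,y^*\xi^*)$ is tangent to $\Gamma_x$. It contains $(\mathrm{Id},0)$.

By (4), each admissible step gives a linear isomorphism $\Lambda=(G,G^*)$ that maps $\Gamma_x$ onto an open subset of $\Gamma_{x'}$. Hence $\Lambda\mathfrak g_{x'}\Lambda^{-1}\subseteq\mathfrak g_x$. Differentiating $z\Lambda$ in the gap, for $z\in\Gamma_x$, shows that
$$(Q(a),Q^*(a))\in\mathfrak g_x\quad\text{for all }a,x.\tag{5}$$
By Lemma 2.1, the first projection maps $\mathfrak g_x$ onto $\mathfrak{gl}_K$. Levi's theorem, applied to the preimage of $\mathfrak{sl}_K$, gives a representation $\varphi$ of $\mathfrak{sl}_K$ on $V_x$ with $(\xi,\varphi(\xi))\in\mathfrak g_x$ for all $\xi\in\mathfrak{sl}_K$.

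**Step 4: The local form of $\Phi_x$.** Call $P$ a *power map of degree $N$* if $P(y)=\iota(y^{\otimes N})$ for an injective linear map $\iota$ defined on $\mathrm{Sym}^N(\mathbb R^K)$. Such a map does not vanish at any $y\ne0$. Composing it on either side with a linear isomorphism gives another power map.

Two power maps that are parallel on an open set have the same degree and differ by a constant factor. Indeed, they are then parallel everywhere, so $\tilde P=\chi P$ for a rational function $\chi$. Both $y_1^N\chi$ and $y_2^N\chi$ are polynomials, so $\chi$ is a polynomial. By symmetry, so is $1/\chi$.

Fix $b\in U_x$ and put $b^*=\Phi_x(b)$. If a tangent vector to $\Gamma_x$ at $(b,b^*)$ has first component parallel to $b$, then its second component is parallel to $b^*$. So the line $\mathbb Rb^*$ is stable under $\varphi(\mathfrak p)$, where
$$\mathfrak p=\{\xi\in\mathfrak{sl}_K:b\xi\in\mathbb Rb\}.$$
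The algebra $\mathfrak p$ contains a split Borel subalgebra, and $\mathfrak p/[\mathfrak p,\mathfrak p]$ is one-dimensional. The weight of $b^*$ is therefore a multiple $N$ of the weight of $b$. By the highest weight theorem, $N$ is a nonnegative integer, and there is a power map $P$ of degree $N$ with
$$P(be^{\xi})=b^*e^{\varphi(\xi)}\qquad(\xi\in\mathfrak{sl}_K).$$
For small $\xi$, the pair $(be^\xi,b^*e^{\varphi(\xi)})$ lies in $\Gamma_x$, and the vectors $be^\xi$ fill a neighborhood of $b$. Hence $\Phi_x=[P]$ near $b$.

By (5), for small $t$ the power maps $P(ye^{tQ(a)})$ and $P(y)e^{tQ^*(a)}$ are parallel near $b$, so they differ by a factor depending only on $t$. Differentiating at $t=0$ and integrating gives a constant $\theta$ such that
$$P(ye^{tQ(a)})=e^{\theta t}P(y)e^{tQ^*(a)}\qquad\text{for all }y,t.$$
Put $h(y)=P(y)\mathbf 1$, so that $h(ye^{tQ(a)})=e^{\theta t}h(y)$. The ratio
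$$P(be^{tQ(a)})/h(be^{tQ(a)})=b^*e^{tQ^*(a)}$$
is the class of a probability vector, so it stays bounded as $t\to\infty$. Its numerator tends to $P(\sigma_a)\neq0$, and hence $h(\sigma_a)\ne0$. Since $e^{\theta t}h(b)\to h(\sigma_a)$, we get $\theta=0$. Therefore
$$h(y)=\lim_{t\to\infty} h(ye^{tQ(a)})=(y\mathbf 1)^Nh(\sigma_a).$$
After rescaling, we have a unique power map $P=P_{x,b}$ that equals $\Phi_x$ near $b$ and satisfies
$$P(y)\mathbf 1=(y\mathbf 1)^N,\qquad P(ye^{tQ(a)})=P(y)e^{tQ^*(a)}\quad\text{for all }y,a,t.\tag{6}$$

**Step 5: The global form.** Let $b'=[be^{tQ(a)}D(x,x')]$ with $t\in I$. By (4), (6) and the uniqueness of power maps,
$$P_{x,b}(y)D^*(a,x,x')=c\,P_{x',b'}\{yD(x,x')\}\quad\text{for all }y,\tag{7}$$
for some scalar $c>0$. Given $(a,x,x')$, each of these two normalized power maps determines the other, *without reference to $t$*.

Take $b,\tilde b\in U_x$. Repeat one admissible step from $x$ to $x$. Its matrix is positive, so both beliefs converge to the same Perron vector $b_\infty$. Lemma 2.1 gives an admissible word at which the map from gaps to $[b_\infty G(x;w)]$ is a submersion. By the implicit function theorem, any belief close enough to $b_\infty$ reaches the same endpoint after a small change in these gaps.

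Thus $b$ and $\tilde b$ can be led to one state by admissible words that differ only in their gaps. Applying (7) backward along the two words gives $P_{x,b}=P_{x,\tilde b}$. Call this map $P_x$. By (7), its degree $N$ does not depend on $x$, and
$$P_x(y)D^*(a,x,x')=c(a,x,x')\,P_{x'}\{yD(x,x')\}.\tag{8}$$

By Lemma 2.1, each retained baseline value extends to a regular history, at which $B^*=P_X(B)$. The matrices in (6) and (8) are invertible, so this identity can be carried back to baseline. It can then be carried forward along every word, admissible or not. Pairing (8) with $\mathbf 1$ gives, for every such history,
$$p(x'\mid H,a,t)=c(a,x,x')\big\{B(H)e^{tQ(a)}D(x,x')\mathbf 1\big\}^N.\tag{9}$$
Taking $H$ to be a fixed history extended by one step to $x$ shows that $c$ is continuous.

**Step 6: Normalization.** The density (9) integrates to one. For each $a$ and $x$, therefore,
$$\int c(a,x,x')\Big\{\sum_ky_kf_k(x'\mid x)\Big\}^Ndx'=1\tag{10}$$
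for all $y$ in the nonempty open set $U_xe^{tQ(a)}\subset\Delta$.

By (B2) and continuity, there is an $x$ for which $f_1(\cdot\mid x)\ne f_2(\cdot\mid x)$ on a set of positive measure. If $N\ge2$, the left side of (10) is strictly convex in the direction $(1,-1,0,\dots,0)$, which is impossible. If $N=0$, then (9) is case (i). If $N=1$, then (10) gives $\int cf_k\,dx'=1$ for each $k$, and (9) is case (ii). In that case $P_x$ is linear and injective, so $K\le\dim V_x\le K^*$.

Finally, the two cases exclude each other. Under (B2), the density in (ii) is not constant in the belief on every $U_x$, whereas the density in (i) is. ∎

## Appendix III: Proofs for Section 3.2

**Proof of Lemma 3.1.** The failure of $\mathrm{Id}$, $Q$ and $DQ'D^{-1}$ to generate $\mathfrak{gl}_K$ is a system of polynomial equations after denominators are cleared. To show that the system is nontrivial, it suffices to give one complex example in which $Q'=Q$ has zero row sums. The following argument is of the type used by Kuranishi (1951).

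Let $F$ be the Fourier matrix, whose first column is constant, and put $Q=F\operatorname{diag}(\lambda)F^{-1}$ with $\lambda_1=0$. Choose $\lambda$ so that $Q_{1K}\ne0$ and the differences $\lambda_k-\lambda_l$, $k\ne l$, are distinct. For $D=\operatorname{diag}(s^K,\dots,s)$,
$$s^{1-K}DQD^{-1}\to Q_{1K}E_{1K}\qquad(s\to\infty).$$
The matrix $F^{-1}E_{1K}F$ has no zero entry, so neither does $F^{-1}DQD^{-1}F$ for large $s$. Repeated brackets with $\operatorname{diag}(\lambda)$ then separate all the off-diagonal matrix units, and these generate $\mathfrak{sl}_K$.

In either family of the lemma, fix $(x,x')$. The entries $f_k(x'\mid x)$ are nonconstant analytic functions of separate blocks of parameters, each ranging over a connected open set. The exceptional parameters thus lie in the zero set of a nonzero analytic function. Fubini's theorem completes the proof. ∎

**Proof of Theorem 3.2.** Normalize the measure on $\mathcal X$ to have mass one. Let $R$ be the kernel of $S^j$ when the filter is driven by independent *reference steps*: a uniform treatment, a gap with density $g$, and a uniform measurement. Put $m=K+1$.

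*Step 1: $s\mapsto R^m(s,\cdot)$ is uniformly continuous in total variation on $\Delta\times\mathcal X$.* Fix the $m$ treatments and measurements, with all consecutive measurement pairs satisfying (C2). Absorb the first step into a positive starting vector $u_0$. Consider the maps
$$F_i(\alpha,t_1,\dots,t_i)=\alpha u_0e^{t_1Q_1}D_1\cdots D_{i-1}e^{t_iQ_i},\qquad i\le K,$$
formed from the remaining steps. Let $d_i\ge1$ be the maximal rank of $F_i$.

Near a point of maximal rank, the image of $F_i$ is a manifold to which $\mathrm{Id}$ and $Q_i$ are tangent. If $d_{i+1}=d_i$, then $D_iQ_{i+1}D_i^{-1}$ is tangent as well, and (C2) gives $d_i=K$. Hence $d_K=K$. By analyticity, for every starting state the final belief has derivative of rank $K-1$ at almost every vector of gaps.

Now suppose that maps converge locally in $C^1$ to a map whose derivative is surjective almost everywhere. Then their images of a fixed probability density converge in total variation (Alexandrova et al., 1999). To see this, approximate the density by finitely many continuous functions, each supported in a ball on which the limit map extends to a coordinate system, and change variables.

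This gives continuity in $s$ for almost every choice of treatments and measurements. Dominated convergence and compactness complete the step.

*Step 2: For each $\eta\in(0,1)$ and all large $k$, with $n=(m+1)k$,*
$$R^n(s,E)\le2kR^n(\tilde s,E)+2\eta^k\qquad\text{for all }s,\tilde s,E.\tag{11}$$

We use Hilbert's projective metric on positive beliefs. Filter updates do not increase it. A positive matrix maps the cone to a set of finite diameter and is a strict contraction (Birkhoff, 1957).

Call two states *close* if they share their measurement and their beliefs are within distance $\delta$. Common steps preserve closeness. By Step 1, we may choose $\delta$ so that close states satisfy $\sup_E|R^m(s,E)-R^m(\tilde s,E)|\le\eta/2$.

We first show by induction that close states satisfy
$$R^{im}(s,E)\le2iR^{im}(\tilde s,E)+\eta^i.\tag{12}$$
This is trivial for $i=0$. Let $Z$ be the set on which the density of $R^m(s,\cdot)$ exceeds twice that of $R^m(\tilde s,\cdot)$, relative to their sum. Then $R^m(s,Z)\le\eta$. Drive $s$ and $\tilde s$ by the same $m$ reference steps, obtaining close states $s'$ and $\tilde s'$. With $u=R^{im}(\cdot,E)$,
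$$\mathbb Eu(s')\le2\,\mathbb Eu(\tilde s')+\mathbb E\big[\{2i\,u(\tilde s')+\eta^i\}1_{s'\in Z}\big]\le2(i+1)\,\mathbb Eu(\tilde s')+\eta^{i+1}.$$
This proves (12).

Next choose $t_0>0$ with $P(\tau<t_0)\le\eta/2$. One common step equalizes the measurements. By Birkhoff's theorem, there is an $\ell$ such that any $\ell$ further common steps with gaps at least $t_0$ make any two states close, whatever steps come between them. The probability that $k$ common steps fail to do so is at most $k^\ell(\eta/2)^{k-\ell}$, which is at most $\eta^k$ for large $k$. Following these $k$ steps by (12) with $i=k$ proves (11).

*Step 3: The moment bound.* By compactness, the true measurement densities are bounded above and away from zero. So there is $C\ge1$ such that the conditional density of the next step, relative to a reference step, is at most $C$ under every regime and at least $1/C$ under standard care. In particular, $W_j^\pi$ exists and is at most $C^{2(j-1)}$.

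For $n<j$, average (11) over $s\sim\mu_{j-n}^\pi$ and $\tilde s\sim\mu_{j-n}$. This gives
$$\mu_j^\pi(E)\le2kC^{2n}\mu_j(E)+2C^n\eta^k.$$
Take $E=\{W_j^\pi>z_k\}$ with $z_k=4kC^{2n}$. Since $\mu_j(E)\le\mu_j^\pi(E)/z_k$,
$$\mu_j^\pi(W_j^\pi>z_k)\le4C^{(m+1)k}\eta^k.$$
For $n\ge j$ the left side is zero. The bound therefore holds for all $j$ and $\pi$ once $k\ge k_0(\eta)$. Consequently,
$$\int(W_j^\pi)^rd\mu_j=\int(W_j^\pi)^{r-1}d\mu_j^\pi\le z_{k_0}^{r-1}+4\sum_{k\ge k_0}z_{k+1}^{r-1}C^{(m+1)k}\eta^k.$$
The series converges if $\eta<C^{-(m+1)(2r-1)}$. ∎

**Proof of Corollary 3.1.** By (1) and telescoping,
$$V_{\rm dis}(\pi)-\mathbb E\nu(S^1)=\sum_j\gamma^{j-1}\int e_{\gamma,0}W_j^\pi\,d\mu_j.$$
Likewise, $\sum_{j\le n}(\mathbb E^\pi U^j-v)$ differs from $\sum_{j\le n}\int e_{1,v}W_j^\pi\,d\mu_j$ by at most $2\|\nu\|_\infty$. Apply Hölder's inequality and Theorem 3.2 with $r=q/(q-1)$. ∎

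## Appendix IV: Proof of Theorem 3.3

There are countably many pairs of histories, and beliefs are analytic on the connected parameter space. It therefore suffices to separate the beliefs of each pair of distinct histories in one working model.

Take densities $f_k(x')$ without autoregression, such that $f_1/f_2$ has distinct values on $\mathcal X$, none equal to 1. Write $D_x=\operatorname{diag}\{f_k(x)\}$. Choose positive probability vectors $\sigma_0,\dots,\sigma_L$ such that the points $[\sigma_aD_x]$ are distinct from one another and from $\sigma_1,\dots,\sigma_L$. Generic values of the odds of the first two states achieve this. Put $B^1(x)=[\sigma_0D_x]$ and $Q(a)=\lambda(\mathbf 1\sigma_a-\mathrm{Id})$, so that
$$be^{tQ(a)}=\sigma_a+e^{-\lambda t}(b-\sigma_a).$$
As $\lambda\to\infty$, the belief after a final step $(a,t,x)$ tends to $[\sigma_aD_x]$. We assign $a=0$ to a history with no steps.

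Updates are injective, so common final steps of the two histories may be cancelled. If the remaining histories end with different pairs $(a,x)$, their beliefs differ for large $\lambda$. Otherwise they end with the same $(a,x)$ and with gaps $t<\tilde t$. Equal beliefs would then require the preceding beliefs to satisfy
$$b-\sigma_a=e^{-\lambda(\tilde t-t)}(\tilde b-\sigma_a).$$
The right side tends to zero and the left side does not. So the two histories are separated for large $\lambda$.

For almost every working model, $S^j$ thus determines $j$ and $H^j$, and (1) holds trivially. Also, $W_j^\pi$ is the importance weight of the complete history. For deterministic $\pi$,
$$\int(W_j^\pi)^2d\mu_j=\mathbb E^\pi\prod_{i<j}P(A^i\mid H^i)^{-1}\ge(1-\epsilon)^{-(j-1)},$$
because each standard-care treatment probability is at most $1-\epsilon$. ∎
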